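# On the Approximability of Multiple-Ratio Hyperbolic 0–1 Minimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a sum of $m$ ratios of linear 0–1 functions. Prokopyev, Meneses, Oliveira and Pardalos proved a logarithmic inapproximability bound for this problem, allowing coefficients of both signs. We obtain nearly optimal bounds for nonnegative integer coefficients written in binary. Assuming $FPT\ne W[1]$, for every $\epsilon>0$ the problem cannot be approximated within $m/(\log m)^{\epsilon}$ in polynomial time. Under the same assumption, it cannot be approximated within $m^{1-\epsilon}$ even if the running time may be multiplied by any computable function of $m$. For the same class of instances we give a polynomial time algorithm with ratio $m+\epsilon$.

**Key words:** fractional 0–1 programming, hyperbolic 0–1 programming, sum of ratios, inapproximability, parameterized complexity

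## 1. Introduction

The *multiple-ratio hyperbolic (fractional) 0–1 minimization problem* is

$$\min_{\mathbf x\in\{0,1\}^n} f(\mathbf x)=\sum_{j=1}^m\frac{a_{j0}+\sum_{i=1}^n a_{ji}x_i}{b_{j0}+\sum_{i=1}^n b_{ji}x_i},\tag{1}$$

where the coefficients are integers written in binary and all denominators are positive on $\{0,1\}^n$. We call an instance *nonnegative* if

$$a_{ji}\ge0,\qquad b_{ji}\ge 0,\qquad b_{j0}\ge1\qquad(1\le j\le m,\ 0\le i\le n).\tag{2}$$

This is the natural setting when each ratio is a cost per unit of output. An algorithm *approximates (1) within* $\rho$ if it returns a point $\mathbf x$ with $f(\mathbf x)\le\rho\min f$.

Sums of ratios of 0–1 functions occur in scheduling, facility location and assortment planning; see the survey [2]. A single ratio can be optimized in polynomial time [14], while two ratios already give an NP-hard problem [19]. For each fixed $m$, nonnegative instances with positive numerators have a fully polynomial approximation scheme [17]. The degree of its running time grows with $m$.

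For unrestricted $m$, Prokopyev, Meneses, Oliveira and Pardalos [19] proved a logarithmic lower bound on the approximation ratio. We prove the following for nonnegative instances and every $\epsilon>0$.

(a) Unless $FPT=W[1]$, no polynomial time algorithm has ratio $m/(\log m)^\epsilon$ (Theorem 4).

(b) Unless $FPT=W[1]$, no algorithm has ratio $m^{1-\epsilon}$ and running time $F(m)$ times a polynomial in the input length, for any computable $F$ (Theorem 2).

(c) Ratio $m+\epsilon$ is achievable in polynomial time (Theorem 5).

Under this assumption, (a) and (c) determine the best polynomial time ratio up to an arbitrarily small power of $\log m$. The assumption says that **CLIQUE**, the problem of deciding whether an $N$-vertex graph has a $k$-clique, has no algorithm with running time $F(k)N^{O(1)}$ for a computable $F$. It implies $P\neq NP$ and follows from the Exponential Time Hypothesis [10]. All our reductions are deterministic.

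Section 2 reviews earlier lower bounds and proves (a) and (b). Section 3 contains the approximation algorithms, and Section 4 lists open questions. Throughout, $\log$ has base 2, $[n]=\{1,\dots,n\}$, and 0–1 vectors are identified with sets.

## 2. Complexity issues

A constant-factor inapproximability result for multiple-ratio problems was given in [18]. For minimization, the following stronger bound is the starting point of this paper.

**Theorem 1** ([19, Theorem 2]) *Unless $NP\subseteq DTIME(n^{O(\log\log n)})$, for no $\epsilon>0$ can problem (1) be approximated within $(1-\epsilon)\ln n$ in polynomial time.*

The instances in its proof have negative coefficients. If these are allowed, an elementary argument excludes even the ratio $2^n$, unless $P=NP$. Take a 3-CNF formula with $n$ variables and $m$ clauses, and let the affine function $s_j(\mathbf x)$ count the true literals of clause $j$. The minimum of $\sum_j 1/(1+2^{n+1}m\,s_j(\mathbf x))$ is at most $2^{-n-1}$ if the formula is satisfiable, and at least 1 otherwise. We therefore work with the smaller class (2). Lower bounds for it also hold for (1).

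The best earlier bounds for class (2) that we know of follow from **MINIMUM MONOTONE SATISFYING ASSIGNMENT**, which is a special case (see Section 2.1). For circuits of size $N$, that problem is NP-hard to approximate within $2^{(\log N)^{1-o(1)}}$ [9]. It is hard within $N^{1/3-\epsilon}$ under an average-case conjecture [4]. See [6] for algorithms and [12, 16] for parameterized hardness. For the *maximization* of a sum of ratios, a lower bound of order $m^{1-\epsilon}$ under randomized reductions is proved in [7].

### 2.1. Comparison systems

A *comparison system* consists of a set $X$ of $n$ elements, each of cost 0 or 1, and a list of comparisons. A *comparison* is given by $\varphi_0\in\{0,1\}$ and two functions $\varphi,\psi:X\to\{0,\dots,n\}$. A set $S\subseteq X$ satisfies it if

$$\max\Big\{\varphi_0,\ \max_{e\in S}\varphi(e)\Big\}\le\max_{e\in S}\psi(e),\tag{3}$$

where a maximum over the empty set is 0. The set $S$ is *feasible* if it satisfies every comparison.

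**Lemma 1** *Given a system with $\mu\ge1$ comparisons and a positive integer $W$, one can construct in polynomial time a nonnegative instance of (1) with $n$ variables and $\mu+1$ ratios such that*

- *$\mathrm{cost}(S)\le f(S)\le \mathrm{cost}(S)+1$ if $S$ is feasible;*
- *$f(S)\ge W$ otherwise.*

**Proof.** The first ratio is $\mathrm{cost}(S)/1$. Put $C=\mu(n+1)W$ and $\beta=1+Cn$. For each comparison add the ratio

$$W\cdot\frac{\varphi_0\beta+\sum_{e:\,\varphi(e)>0}\beta^{\varphi(e)}x_e}{1+C\sum_{e:\,\psi(e)>0}\beta^{\psi(e)}x_e}.$$

Let $\ell$ be the left side of (3). If $\ell=0$, the comparison holds and the ratio is 0. If $\ell\ge1$ and the comparison holds, the ratio is at most $W(n+1)\beta^\ell/(C\beta^\ell)=1/\mu$. If the comparison fails, the denominator is at most $1+Cn\beta^{\ell-1}\le\beta^\ell$, so the ratio is at least $W$. Each coefficient has $O(n\log\beta)$ bits. □

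Each of the conditions "$S$ meets $Y$" and "if $S$ meets $Y'$, then $S$ meets $Y$" is one comparison. These conditions suffice to encode a monotone circuit, with one element per node and cost 1 on the inputs. For circuits of fan-in two, however, this gives $n=O(m)$. Such instances can be solved by enumerating $2^{O(m)}$ points, and approximated within $O(m/\log m)$ by Theorem 6. Neither (a) nor (b) can be obtained in that way.

We use a stronger constraint. A *tie* consists of sets $X_1,\dots,X_J\subseteq X$ and a function, called the *key*, from their union to a linearly ordered set. A set $S$ *respects* the tie if it misses the union, or if the largest key of an element of $S$ in the union is attained in every $S\cap X_j$.

A tie amounts to $J$ comparisons. Replace the keys by their ranks $1,2,\dots$ and put $\varphi_0=0$. In the $j$th comparison, let $\varphi$ be the rank on the union and $\psi$ the rank on $X_j$, both being zero elsewhere.

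### 2.2. Linear maps with few collisions

For a power of two $q$, let $\mathcal P_{q,d}$ be the space of polynomials of degree less than $d$ over $\mathbb F_q$. The next lemma is a special case of the expander construction of Guruswami, Umans and Vadhan [13], whose linearity was noted by Cheraghchi [5]. We include their short proof.

**Lemma 2** ([13]) *For $d\ge2$ and $s\ge1$ there are $\mathbb F_2$-linear maps $h_\alpha:\mathcal P_{q,d}\to\mathbb F_q^s$, $\alpha\in\mathbb F_q$, computable in time polynomial in $q,d,s$, such that:*

*(i) if $u\neq0$, then $h_\alpha(u)=0$ for fewer than $d$ values of $\alpha$;*

*(ii) if $U\subseteq\mathcal P_{q,d}$ and $|U|\le2^s$, then $\sum_\alpha\big(|U|-|h_\alpha(U)|\big)\le ds|U|$.*

**Proof.** Construct an irreducible polynomial $\chi$ of degree $d$ over $\mathbb F_q$ [20]. Put $u_l=u^{2^l}\bmod\chi$ and $h_\alpha(u)=(u_0(\alpha),\dots,u_{s-1}(\alpha))$. Linearity and (i) are immediate.

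Suppose that (ii) fails, so that $\sum_\alpha|h_\alpha(U)|<(q-ds)|U|$. Write $i_l$ for the binary digits of $i$. By counting unknowns, there is a nonzero polynomial

$$\Phi(Z,Y_0,\dots,Y_{s-1})=\sum_{i=0}^{|U|-1}p_i(Z)\prod_{l=0}^{s-1} Y_l^{i_l},\qquad\deg p_i<q-ds,$$

that vanishes at all points $(\alpha,h_\alpha(u))$ with $u\in U$. Since $\chi$ has no root in $\mathbb F_q$, we may divide by a power of $\chi$ and assume that $\chi$ does not divide every $p_i$.

For $u\in U$, the polynomial $\Phi(Z,u_0(Z),\dots,u_{s-1}(Z))$ has degree less than $q$ and vanishes on $\mathbb F_q$, so it is zero. Reducing modulo $\chi$, we see that every $u\in U$ is a root of $\sum_i p_iY^i$ over the field $\mathbb F_q[Z]/(\chi)$. This polynomial is nonzero and has degree less than $|U|$, a contradiction. □

We extend $h_\alpha$ to words over the alphabet $\mathcal P_{q,d}$ by applying it to each letter. The following bound does not depend on the length of the words.

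**Lemma 3** *Let $Y$ be a set of at most $2^s$ words of equal length. There are sets $\mathrm{Bad}(y)\subseteq\mathbb F_q$, $y\in Y$, each of size at most $3ds^2$, such that for distinct $y,y'\in Y$,*

$$h_\alpha(y)=h_\alpha(y')\ \Longrightarrow\ \alpha\in \mathrm{Bad}(y)\cup \mathrm{Bad}(y').$$

**Proof.** First consider a set $U$ of at most $2^s$ letters. Say that $u$ *collides at* $\alpha$ if another letter of $U$ has the same image under $h_\alpha$. A fiber of size $r\geq2$ contains $r\le2(r-1)$ colliding letters. Hence, by Lemma 2(ii), some $u$ collides at no more than $2ds$ values. Assign these values to $u$, remove $u$, and repeat. Each letter receives at most $2ds$ values. If two letters have the same image under $h_\alpha$, the one removed first receives $\alpha$.

For each proper prefix of a word of $Y$, apply this procedure to the letters that follow the prefix in $Y$. Among these letters choose one, $u^*$, that is used by the largest number of words with this prefix. Replace the set of $u^*$ by the empty set. For each other letter $u$, add the fewer than $d$ values at which $h_\alpha(u)=h_\alpha(u^*)$. Every collision is still assigned to one of its two letters.

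Let $\mathrm{Bad}(y)$ be the union of the sets assigned to the successive letters of $y$. A letter other than $u^*$ at least halves the number of words sharing the current prefix. So at most $s$ letters contribute, and $|\mathrm{Bad}(y)|\le s(2ds+d)\le3ds^2$. The implication follows by considering the first position at which $y$ and $y'$ differ. □

### 2.3. The basic construction

We place a group of ties at each point of a $t$-dimensional grid of side $K$. If a given graph has a $k$-clique, then $O_{k,t}(K)$ elements will serve all $K^t$ points. Otherwise each element will account for only polylogarithmically many points.

Comparing short encodings of parts of a solution, and checking overlapping views for agreement, are familiar techniques in parameterized inapproximability [8, 15]. Axis-parallel views of tensor codes are used in [1]. Here all checks have to be made through ties, which see only the largest key.

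**Parameters.** Let $G=(V,\mathcal E)$ be a simple graph with $N$ vertices. Let $k,t\ge2$, and let $K\ge2$ be a power of two. Put

$$P=\binom k2,\qquad s=t\log K,\qquad d=ks,\qquad D=d\log K,$$

and assume that

$$D^t\le\log N.\tag{4}$$

Lemma 2 with $q=K$ gives linear maps $h_\alpha:\mathbb F_2^D\to\mathbb F_2^{D/k}$ for $\alpha\in\mathbb F_K$. Let $L=\lceil(\log N)/D^t\rceil$. We identify the vertices with distinct tensors in $\mathbb F_2^L\otimes(\mathbb F_2^D)^{\otimes t}$. By (4), this space has dimension $LD^t\le2\log N$.

**Flats and tables.** A *flat* is a word $A\in(\mathbb F_K\cup\{*\})^t$. Positions without a star are *fixed*. A *point* has $t$ fixed positions, and a *hyperplane* has exactly one. We write $A\subseteq A'$ if $A$ is obtained from $A'$ by fixing some stars, possibly none. For a point $p$, let $H_j(p)$ be the hyperplane through $p$ with position $j$ fixed.

The *restriction* $v|_A$ of a tensor $v$ is obtained by applying $h_{A_j}$ to the $j$th factor $\mathbb F_2^D$, for every fixed position $j$. A tensor on $A'$ is restricted to $A\subseteq A'$ in the same way, using only the newly fixed positions. Maps on different factors commute, so $(v|_{A'})|_A=v|_A$.

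A *table on* $A$ is a $k$-tuple $y=(y_1,\dots,y_k)$ of tensors in the target space of $v\mapsto v|_A$. Tables are restricted componentwise. To order tables and vertices, we read their bit strings as integers.

**Records.** A *record* consists of

- a hyperplane $H$ and a pair $I=\{i,i'\}\subseteq[k]$;
- adjacent vertices $v_i,v_{i'}$;
- a table $y$ on $H$ with $y_i=v_i|_H$ and $y_{i'}=v_{i'}|_H$.

The records with given $H$ and $I$ form the *class* $X(H,I)$. A table on a hyperplane has $k\cdot LD^{t-1}\cdot D/k\le2\log N$ bits, so there are at most $tKPN^4$ records.

**Ties at a point.** A *route* is a sequence $(j_1,\sigma_1),\dots,(j_r,\sigma_r)$, where $0\le r\le t-1$, the positions $j_l\in[t]$ are distinct, and $\sigma_l\in\{1,-1\}$. Given a point $p$, let $A_l$ be obtained from $p$ by putting stars in positions $j_1,\dots,j_l$. Thus $A_0=p$. A record with $H\supseteq A_r$ receives the key

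$$\big(y|_{A_0},\ \sigma_1\,y|_{A_1},\ \dots,\ \sigma_r\,y|_{A_r}\big).\tag{5}$$

Keys are compared lexicographically. For every route we impose the following ties at $p$.

(T1) One tie among all classes $X(H_j(p),I)$ with $j\notin\{j_1,\dots,j_r\}$, with key (5).

(T2) For each $i\in[k]$ and $\sigma\in\{1,-1\}$, one tie among those classes of (T1) that have $i\in I$. Its key is (5) followed by $\sigma v_i$.

The number of comparisons at a point depends only on $k$ and $t$. A set $S$ of records *serves* $p$ if it meets some class $X(H_j(p),I)$ and respects all ties at $p$. Put

$$\Lambda=3tds^2+kt2^td=O_{k,t}(\log^3K).$$

**Lemma 4** *(i) If $G$ has a $k$-clique, then some set $S_0$ with exactly one record in each of the $tKP$ classes serves every point.*

*(ii) If $G$ has no $k$-clique, then every set $S$ of records serves at most $\Lambda^{t-1}|S|$ points.*

**Proof.** (i) Let $w_1,\dots,w_k$ form a clique. From $X(H,I)$ take the record with $v_i=w_i$ for $i\in I$ and $y=(w_1|_H,\dots,w_k|_H)$. In each tie all the chosen records have the same key.

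(ii) There are only $K^t=2^s$ points, so we may assume that $|S|\le2^s$. For a flat $A$ and a table $z$ on $A$, let $S(A,z)$ be the set of records of $S$ with $H\supseteq A$ and $y|_A=z$.

*Step 1: reached pairs.* Let $p$ be served. By (T1) for the empty route, $S$ meets every class $X(H_j(p),I)$. Take a route with last flat $A=A_r$, and let $z$ be the last table in the largest key (5) occurring in $S$. We call the pair $(A,z)$ *reached*. The earlier tables in that key are restrictions of $z$. Hence the records of $S$ with the largest key are exactly those of $S(A,z)$.

Let $v_i^+(A,z)$ and $v_i^-(A,z)$ be the largest and smallest values of $v_i$ among the records of $S(A,z)$ with $i\in I$. Every reached pair has three properties.

(R1) $S(A,z)$ meets every class $X(H,I)$ with $H\supseteq A$. This is (T1).

(R2) If $H\supseteq A$ and $i\in I$, then both $v_i^+(A,z)$ and $v_i^-(A,z)$ occur as $v_i$ in $S(A,z)\cap X(H,I)$. Indeed, by (R1), the largest key in (T2) begins with the largest key in (T1). It therefore ends with $v_i^+(A,z)$ or $-v_i^-(A,z)$, according to the sign.

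(R3) Suppose that $r\le t-2$, and let $A'$ be obtained from $A$ by adding one star. Let $z^+$ and $z^-$ be the largest and smallest values of $y|_{A'}$ among the records of $S(A,z)$ with $H\supseteq A'$. Then $(A',z^+)$ and $(A',z^-)$ are reached. Indeed, such records exist by (R1), and the route can be extended with either sign.

Let $n_r$ be the number of reached pairs whose flat has $r$ stars, over all served points and all routes. At most $n_0$ points are served. Also $n_{t-1}\le|S|$, because a reached pair with $t-1$ stars is the hyperplane and the table of a record of $S$. It remains to prove that

$$n_r\le\Lambda\, n_{r+1}\qquad(0\le r\le t-2).\tag{6}$$

*Step 2: choice of a position.* Let $(A,z)$ be reached, with $r\le t-2$ stars. If $v_i^+(A,z)=v_i^-(A,z)$ for all $i$, then (R1) shows that these $k$ vertices are pairwise adjacent, which is impossible. So we can fix $i$ such that $v^+=v_i^+(A,z)$ and $v^-=v_i^-(A,z)$ differ. By the definition of a record, $v^+|_A=z_i=v^-|_A$.

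Choose a maximal flat $B\supseteq A$ with $v^+|_B=v^-|_B$. Since $v^+\ne v^-$, the flat $B$ has a fixed position $j$. Put $\alpha=B_j=A_j$. Let $A'$ and $B'$ be obtained from $A$ and $B$ by putting a star in position $j$. By maximality,

$$(v^+-v^-)|_{B'}\neq0,\qquad (v^+-v^-)|_{B}=0.\tag{7}$$

Take $z^+$ and $z^-$ on $A'$ as in (R3). We will charge $(A,z)$ to a reached pair $(A',z')$ with $z'\in\{z^+,z^-\}$. Note that $(A',z')$, $j$ and $\alpha$ determine both $A$ and $z=z'|_A$.

*Step 3: the case $z^+\ne z^-$.* Slice a table on $A'$ along the standard bases of all factors other than the $j$th factor $\mathbb F_2^D$. It becomes a word over $\mathbb F_2^D\cong\mathcal P_{K,d}$, and fixing position $j$ to $\alpha$ applies $h_\alpha$ to every letter. For each $(A',j)$, fix once and for all the sets $\mathrm{Bad}$ that Lemma 3 gives for the at most $2^s$ tables $y|_{A'}$ arising from records of $S$ with $H\supseteq A'$.

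Both $z^+$ and $z^-$ restrict to $z$, so $\alpha\in\mathrm{Bad}(z')$ for some $z'\in\{z^+,z^-\}$. Charge $(A,z)$ to this pair $(A',z')$. Given $(A',z')$, there are at most $t$ choices of $j$ and then at most $3ds^2$ choices of $\alpha$. So each reached pair receives at most $3tds^2$ charges of this kind.

*Step 4: the case $z^+=z^-=z'$.* Charge $(A,z)$ to $(A',z')$. In this case $S(A',z')$ consists of exactly those records of $S(A,z)$ that have $H\supseteq A'$. Applying (R2) to any hyperplane $H\supseteq A'$, we get

$$v_i^+(A',z')=v^+,\qquad v_i^-(A',z')=v^-.$$

Thus $(A',z')$ and $i$ determine $v^+$ and $v^-$. There are at most $kt2^t$ choices of $i$, $j$ and $B'\supseteq A'$. Once these are fixed, (7) says that $h_\alpha$ maps every letter of a known nonzero word to zero. By Lemma 2(i), this leaves fewer than $d$ values of $\alpha$. So each reached pair receives at most $kt2^td$ charges of this kind.

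Steps 3 and 4 together give (6). □

### 2.4. Problems with a small number of ratios

Taking $K$ to depend only on $k$, we obtain instances whose number of ratios is independent of the size of the graph.

**Theorem 2** *Let $0<\epsilon<1$, and let $F$ be a computable function. Unless $FPT=W[1]$, no algorithm approximates nonnegative instances of (1) within $m^{1-\epsilon}$ in time $F(m)$ times a polynomial in the input length.*

**Proof.** We reduce from **CLIQUE**. Put $t=\lceil2/\epsilon\rceil$. The elements are the records, each of cost 1. At every point $p$ impose the ties (T1) and (T2), and require that $S$ meet $\bigcup_{j,I}X(H_j(p),I)$. The feasible sets are then exactly those that serve all $K^t$ points.

Apply Lemma 1 with $W=\lceil K^t/\Lambda^{t-1}\rceil$. The instance has $m=O_{k,t}(K^t)$ ratios. By Lemma 4, $\min f\le tKP+1$ if $G$ has a $k$-clique, and $\min f\ge W$ otherwise.

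For fixed $k$ and $K\to\infty$,

$$m^{1-\epsilon}(tKP+1)=O_{k,t}(K^{t-1}),\qquad W=K^{t-o(1)}.$$

We can therefore compute from $k$ a value of $K$ for which $m^{1-\epsilon}(tKP+1)<W$.

If (4) fails, then $N$ is bounded by a computable function of $k$, and we use exhaustive search. Otherwise the approximate solution has value less than $W$ if and only if $G$ has a $k$-clique. Since $m$ depends only on $k$ and there are at most $tKPN^4$ elements, the total running time is $F'(k)N^{O(1)}$ for a computable $F'$. □

### 2.5. Inapproximability in polynomial time

For polynomial time algorithms we can make the grid much smaller than the number of ratios. Every vertex gets its own copy of the basic construction, and the copies share their comparisons according to a disperser. The use of dispersers to enlarge gaps in minimization problems follows Umans [22]. The use of hashing to extract a solution from a short list follows Marx [16].

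We need the disperser of Ta-Shma, Umans and Zuckerman, which has logarithmic seed length and logarithmic entropy loss.

**Theorem 3** ([21]) *There is an integer constant $c\geq1$ with the following property. Given integers $\nu\ge2$ and $1\le\kappa\le\nu$, one can construct in time $2^{O(\nu)}$ an integer $M\ge2^\kappa/\nu^c$ and sets $\Gamma(v)\subseteq[M]$, $v\in\{0,1\}^\nu$, of size at most $\nu^c$, such that $|\bigcup_{v\in U}\Gamma(v)|\ge M/2$ whenever $|U|\ge2^\kappa$.*

These properties imply that $M\le2^{\kappa+1}\nu^c$.

**Theorem 4** *Let $\epsilon>0$. Unless $FPT=W[1]$, no polynomial time algorithm approximates nonnegative instances of (1) within $m/(\log m)^\epsilon$ for all sufficiently large $m$.*

**Proof.** We again reduce from **CLIQUE**. Fix an integer $t\geq2$ with $t>12(c+1)/\epsilon$. We assume that $N$ exceeds a sufficiently large computable function of $k$, since smaller graphs can be handled by exhaustive search.

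*Parameters.* Put

$$\nu=\lceil\log N\rceil,\qquad\kappa=\lceil\nu^{1/3}\rceil,\qquad R=2\nu^{c+2}.$$

Label the vertices by distinct strings in $\{0,1\}^\nu$, and take $M$ and $\Gamma$ from Theorem 3. Let $K$ be the least power of two with $K^t\ge R\nu^c$. Then $K\to\infty$ as $N\to\infty$, and

$$K\le4\nu^{(2c+2)/t}.\tag{8}$$

Since $D=kt\log^2K$, condition (4) holds for large $N$.

Let $Q$ be the power of two with $\nu^22^\kappa<Q\le2\nu^22^\kappa$. Then $Q\le MR$. Read the vertex labels as polynomials with 0–1 coefficients, and apply Lemma 2 with $(q,d,s)$ replaced by $(Q,\nu,\kappa)$. This gives maps $g_r:V\to\mathbb F_Q^\kappa$, $r\in\mathbb F_Q$. Since $\nu\kappa2^\kappa<Q$, part (ii) of that lemma shows that

$$\text{for every } U\subseteq V \text{ with } |U|\le2^\kappa,\text{ some } g_r \text{ is injective on } U.\tag{9}$$

A *cell* is a pair $\omega=(b,l)\in[M]\times[R]$. It *belongs to* a vertex $u$ if $b\in\Gamma(u)$. At most $R\nu^c\le K^t$ cells belong to $u$, so we can fix an injection $\pi_u$ from these cells to the points of the grid.

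*Elements of cost 1.* These are the pairs $(u,e)$, where $u\in V$ and $e$ is a record. For a cell $\omega$, define the classes

$$X^\omega(j,I)=\big\{(u,e):\ \omega\text{ belongs to }u,\ \ e\in X(H_j(\pi_u(\omega)),I)\big\}.$$

For every route impose (T1) and (T2) on these classes, with $X^\omega(j,I)$ in place of $X(H_j(p),I)$. The key of $(u,e)$ is $u$ followed by the corresponding key of $e$ at the point $\pi_u(\omega)$. The cell $\omega$ is *active* if $S$ meets one of its classes.

*Elements of cost 0.* A *check* consists of

- an index $r\in\mathbb F_Q$ and a vector $\mathbf a=(a_1,\dots,a_k)\in(\mathbb F_Q^\kappa)^k$;
- a pair $I=\{i,i'\}\subseteq[k]$;
- adjacent vertices $v_i,v_{i'}$ with $g_r(v_i)=a_i$ and $g_r(v_{i'})=a_{i'}$.

We impose two further kinds of constraints.

(C1) For each $r$, the set $S$ contains a check with index $r$. Moreover, it respects the tie among the $P$ sets obtained by grouping the checks with index $r$ according to $I$. The key is $\mathbf a$, in any fixed linear order.

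(C2) For each cell $\omega$: if $S$ contains a check involving a vertex to which $\omega$ belongs, then $\omega$ is active. This is one comparison per cell.

*Size.* Apply Lemma 1 with $W=\lceil MR/(2\Lambda^{t-1})\rceil$. Each cell contributes at least one and at most $O_{k,t}(1)$ comparisons, and (C1) contributes $Q(P+1)$. Hence

$$2^\kappa\le MR\le m=O_{k,t}(MR).\tag{10}$$

For large $N$ we have $m\le N$ and $Q^{\kappa k}=2^{O(k\nu^{2/3})}\le N$, and there are at most $N^6$ elements. The construction therefore takes time $N^{O(1)}$, with an exponent independent of $k$.

*Suppose that $G$ has a clique $w_1,\dots,w_k$.* Take the elements of $\{w_1,\dots,w_k\}\times S_0$, with $S_0$ from Lemma 4(i). For each $r$ and $I$, also take the check with $\mathbf a=(g_r(w_1),\dots,g_r(w_k))$ and $v_i=w_i$ for $i\in I$.

The active cells are exactly those that belong to some $w_i$, so (C1) and (C2) hold. In each tie of an active cell, the largest key begins with the largest $w_i$ to which the cell belongs. The tie is respected because $S_0$ serves every point. Thus

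$$\min f\le ktKP+1.\tag{11}$$

*Suppose that $G$ has no $k$-clique.* Let $S$ be feasible, and let $U$ be the set of vertices occurring in its checks.

We claim that $|U|>2^\kappa$. Otherwise, by (9), some $g_r$ is injective on $U$. By (C1), there is a single vector $\mathbf a$ such that $S$ contains a check with index $r$, key $\mathbf a$ and pair $I$, for every $I$. Each $a_i$ has exactly one preimage in $U$. These $k$ preimages are pairwise adjacent, a contradiction.

By Theorem 3 and (C2), at least $MR/2$ cells are therefore active.

Put $S_u=\{e:(u,e)\in S\}$. Consider an active cell $\omega$, and let $u$ be the largest first coordinate of an element of $S$ in its classes. By (T1) for the empty route, every class of $\omega$ contains an element of $S$ with first coordinate $u$. Hence the largest key in every tie of $\omega$ begins with $u$. It follows that $S_u$ serves the point $\pi_u(\omega)$.

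The map $\omega\mapsto(u,\pi_u(\omega))$ is injective, so Lemma 4(ii) gives

$$\frac{MR}2\le\sum_{u\in V}\Lambda^{t-1}|S_u|=\Lambda^{t-1}\,\mathrm{cost}(S).$$

Every feasible set thus costs at least $W$, and by Lemma 1,

$$\min f\ge W.\tag{12}$$

*The gap.* By (10) and the bound on $\Lambda$, for large $N$,

$$\frac W{ktKP+1}\ \ge\ \frac m{O_{k,t}(K\log^{3t}K)}\ >\ \frac m{K^2}.$$

By (8), (10) and the choice of $t$, again for large $N$,

$$K^2\le16\nu^{(4c+4)/t}\le\nu^{\epsilon/3}\le\kappa^\epsilon\le(\log m)^\epsilon.$$

An algorithm with ratio $m/(\log m)^\epsilon$ therefore distinguishes (11) from (12). This places **CLIQUE** in $FPT$. □

## 3. Approximation algorithms

Both algorithms in this section start from the largest possible denominators and decrease them. As in the peeling algorithm for dense subgraphs [3], the analysis uses a stage at which an optimal solution has not yet been cut off. We write $D_j(S)=b_{j0}+\sum_{i\in S}b_{ji}$, and $S^*$ denotes an optimal solution.

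**Theorem 5** *For every rational $\epsilon\in(0,1]$, nonnegative instances of (1) can be approximated within $m+\epsilon$ in time polynomial in the input length and $1/\epsilon$.*

**Proof.** Put $\delta=1/\lceil3m/\epsilon\rceil$, and start with $\theta_j=D_j([n])$ for all $j$. Call $j$ *open* if $b_{j0}<\theta_j/(1+\delta)$. Repeat the following round.

1. Put $c_i=\sum_ja_{ji}/\theta_j$ for $0\le i\le n$, and $c(T)=\sum_{i\in T}c_i$.
2. For each open $j$, find a set $T_j$ with $D_j(T_j)\ge\theta_j/(1+\delta)$ whose cost $c(T_j)$ is within a factor $1+\delta$ of the minimum. This is a feasible minimum knapsack problem, which has a fully polynomial approximation scheme [11]. For all other $j$ put $T_j=\emptyset$.
3. Store the candidate $T=\bigcup_jT_j$.
4. If no index is open, stop. Otherwise choose an open $j$ with the largest $c(T_j)$, and divide $\theta_j$ by $1+\delta$.

Return the best candidate. Since $\theta_j\ge b_{j0}\ge1$ throughout, there are at most $1+\sum_j\log_{1+\delta}D_j([n])$ rounds.

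Consider the last round that begins with $\theta_j\ge D_j(S^*)$ for all $j$. In this round $c_0+c(S^*)\le f(S^*)$. If no index is open, all $T_l$ are empty. Otherwise the chosen index satisfies $\theta_j/(1+\delta)<D_j(S^*)$, so $S^*$ is feasible for its knapsack problem. In both cases $c(T_l)\le(1+\delta)c(S^*)$ for every $l$.

Since $D_l(T)\ge\theta_l/(1+\delta)$ for every $l$,

$$f(T)\le(1+\delta)\Big(c_0+\sum_{l}c(T_l)\Big)\le(1+\delta)^2m\,f(S^*)\le(m+\epsilon)f(S^*).\qquad\square$$

The next result explains why the instances of Theorem 4 need many more variables than ratios.

**Theorem 6** *Nonnegative instances of (1) with $n\ge2$ variables can be approximated within $O(n/\log n)$ in polynomial time.*

**Proof.** Put $c_i(S)=\sum_ja_{ji}/D_j(S)$. Then $f(S)=c_0(S)+\sum_{i\in S}c_i(S)$, and each $c_i(S)$ is nonincreasing in $S$. Partition $[n]$ into $g=\lceil\log n\rceil$ groups of size at most $\lceil n/g\rceil$.

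A nonzero value of $f$ lies between $1/\max_jD_j([n])$ and $\sum_{j,i}a_{ji}$. By trying polynomially many values, including 0, we may therefore assume that we know $\tau$ with $f(S^*)\le\tau\le2f(S^*)$.

Enumerate the nonnegative integer vectors $(k_1,\dots,k_g)$ with sum at most $2g$. There are $\binom{3g}g=O(n^3)$ of them. For each vector, give every variable of group $l$ the budget $k_l\tau/g$. Start from $S=[n]$, and delete a variable $i$ whenever $c_i(S)$ exceeds its budget. Return the best of the resulting sets.

Let $w_l$ be the largest value of $c_i(S^*)$ over the variables $i\in S^*$ in group $l$, or 0 if there is none. Then $\sum_lw_l\le\tau$. So the vector with $k_l=\lceil gw_l/\tau\rceil$ is enumerated; if $\tau=0$, use the zero vector. For this vector no variable of $S^*$ is ever deleted, because $c_i(S)\le c_i(S^*)$ as long as $S\supseteq S^*$. The final set satisfies

$$f(S)\le c_0(S^*)+2\tau\lceil n/g\rceil\le\big(1+4\lceil n/g\rceil\big)f(S^*).\qquad\square$$

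## 4. Concluding Remarks

For nonnegative data, a sum of $m$ ratios can be minimized within $m+\epsilon$ in polynomial time. Unless $FPT=W[1]$, this ratio cannot be improved by any fixed positive power of $\log m$. Allowing an arbitrary computable factor $F(m)$ in the running time does not improve it by any fixed positive power of $m$.

Two questions remain. We do not know whether some ratio $o(m)$, such as $m/\log\log m$, is achievable in polynomial time. Also, our reductions use coefficients of polynomial bit length but exponential magnitude, and we do not know whether Theorem 4 remains true for coefficients written in unary.
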